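\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of the Finite Sample Guarantee\\ for the General Linear Threshold Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting how information spreads on a network requires edge weights, which usually have to be learned from past diffusions. For the General Linear Threshold (GLT) model, the main theorem of Kagan, Levina, and Zhu bounds the finite sample error of the maximum likelihood estimator of these weights. Their argument uses Pr\'ekopa's theorem, a martingale inequality, and a matrix Chernoff bound. In this paper, we prove the theorem using only calculus and Hoeffding's inequality for sums of independent scalars. We first show by a short computation that the curvature of the log-likelihood is bounded below, over the whole parameter space, by a single matrix of activation counts. Concentration of the individual entries of this matrix and of the score then gives the bound. The proof needs less smoothness than the original, and it uses the assumption on the expected Hessian only at the true weights.
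\end{abstract}

\section{Introduction}\label{sec:intro}

Records of who became active in a network and when, known as {\it propagation traces}, are the main source of data on how strongly nodes influence their neighbors. They are commonly described by the Linear Threshold (LT) or the Independent Cascade (IC) model \citep{Kempe}. The General Linear Threshold (GLT) model of \citet{KLZ} covers both by giving each node its own threshold distribution. The main result of that paper, its Theorem 4.2, concerns the maximum likelihood estimator (MLE) of the $m$ weights entering a node $v$. With probability at least $1-\delta$, its error is at most of order $\lambda_{\min}^{-1}\sqrt{m\log(4m/\delta)/N_v}$, where $N_v$ is the sample size and $\lambda_{\min}$ measures the expected curvature of the log-likelihood.

The only proof of this theorem that we know of is the original one. It obtains concavity of the log-likelihood from the theorem of \citet{Prekopa}, splits each trace into a random number of dependent binary responses, and bounds the score by the Azuma--Hoeffding inequality, following \citet{PH}. It then controls the Hessian by the matrix Chernoff bound of \citet{Tropp}. That last bound is derived for one fixed parameter value but is used at a data-dependent point of a Taylor expansion, so this route also calls for a uniformity argument. Related guarantees are known for other estimators, namely least squares under the LT model \citep{Li} and a pseudo-likelihood estimator under the IC model \citep{Zhang}.

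We give a proof in which all of these steps are unnecessary. Each trace is treated as one categorical observation, so every random sum has independent terms. The negative Hessian is bounded below, for every sample and every parameter value, by a multiple of one count matrix $W$. This settles concavity and uniformity together. Finally, the parameter space is bounded in $\ell_1$, so the entrywise fluctuations of $W$ contribute an error of the same form as those of the score. One application of Hoeffding's inequality handles both, and we never have to show that a random matrix is positive definite.

Several ingredients have precedents. Concavity of grouped-data log-likelihoods under a log-concave density goes back to \citet{Burridge} and \citet{Pratt}. \citet{EB} proved strict concavity and derived convergence rates for strictly log-concave densities, a class that excludes the LT and IC models. Our Lemma \ref{lem:curvature} is a quantitative form of the classical concavity result. Its central inequality is an equality for uniform and exponential thresholds, and \citet[proof of Proposition 4.3]{KLZ} computed those two cases in order to verify their assumption on the expected Hessian. For binary responses with a strongly log-concave link, the reduction of curvature to a Gram matrix appears in \citet[Section 3.3]{PH}. Comparing Gram matrices entrywise against the $\ell_1$ norm is a standard device in the analysis of the Lasso \citep{vdGB}.

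Section \ref{sec:framework} describes the model and the estimator. Section \ref{sec:bound} states two lemmas and the theorem, and Section \ref{sec:discussion} comments on the constant. All proofs are given in full in the Appendix.

\section{A fixed-design framework for the GLT model}\label{sec:framework}

In the GLT model on a weighted directed graph, every node draws an independent random threshold. The process starts from a random set of active {\it seeds}, chosen independently of the thresholds. A node becomes active, and stays so, one step after the total weight from its active parents reaches its threshold. Traces are i.i.d., with seeds and thresholds drawn afresh each time.

Fix a node $v$ with $m\ge1$ parents and a known threshold cdf $F$ supported on $[0,h]$, where $h\le\infty$. The true vector $\bt^*$ of weights entering $v$ belongs to the convex set
$$
\tilde\Theta=\{\bt\in\mathbb{R}^m:\ \theta_i\ge\varepsilon \text{ for all } i,\ \ \|\bt\|_1\le\gamma\},\qquad 0<m\varepsilon<\gamma<h .
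$$
Let $\mathcal I$ index the traces in which $v$ is not a seed and some parent of $v$ becomes active. In trace $n\in\mathcal I$, the parents become active in $k_n\ge1$ successive batches. The indicator vectors $x_{n1},\dots,x_{nk_n}\in\{0,1\}^m$ of these batches are nonzero and have disjoint supports. Grouped by trace, they form the rows of the design $X_v$. The sample size is the number of rows, $N_v=\sum_{n\in\mathcal I}k_n\ge|\mathcal I|$, which we take to be positive.

Let $Y_n=j$ if the $j$th batch activates $v$, and $Y_n=k_n+1$ if no batch does. With $z_{nj}=x_{n1}+\dots+x_{nj}$ and $z_{n0}=0$, define
\begin{equation}\label{eq:cells}
p_{nj}(\bt)=F(\bt^\top z_{nj})-F(\bt^\top z_{n,j-1})\quad(1\le j\le k_n),\qquad
p_{n,k_n+1}(\bt)=1-F(\bt^\top z_{nk_n}).
\end{equation}
As in \citet[Section 4.3]{KLZ}, all probabilities and expectations are conditional on $X_v$, with the design held fixed and only the activation of $v$ random. That is,
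\begin{equation}\label{eq:model}
\text{the } Y_n,\ n\in\mathcal I, \text{ are independent and } \ \mathbb{P}(Y_n=j)=p_{nj}(\bt^*).
\end{equation}
The MLE $\hat\bt$ is any maximizer over $\tilde\Theta$ of the node log-likelihood
$$
L_v(\bt)=\sum_{n\in\mathcal I}\log p_{nY_n}(\bt).
$$

\begin{remark}
If $v$ lies on no directed cycle, the batches are determined by the seeds and the other nodes' thresholds, so \eqref{eq:model} follows from the traces being i.i.d. On a cycle, the activation of $v$ can alter later batches, and conditioning on those could reveal $Y_n$. The fixed-design convention is then realized by taking the batches from the run in which $v$ is held inactive. These are independent of the threshold of $v$ and agree with the observed batches up to and including the one that activates $v$. Thus $L_v$ is unchanged, and \eqref{eq:model} holds on every graph.
\end{remark}

\section{The finite sample bound under the GLT model}\label{sec:bound}

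We work under two assumptions, both implied by Assumptions 2 and 3 of \citet{KLZ}.

\begin{assumption}[Log-concavity]\label{as:density}
The cdf $F$ is strictly increasing on its support and has a log-concave density $f$ that is continuously differentiable on $(0,h)$.
\end{assumption}

\begin{assumption}[Expected curvature]\label{as:curvature}
For some $\lambda_{\min}>0$, we have $-\E[\nabla^2L_v(\bt^*)]\succeq\lambda_{\min}N_vI_m$.
\end{assumption}

Under Assumption \ref{as:density}, $f$ is positive on $(0,h)$, and $\psi=f'/f$ is continuous and non-increasing there. Taking all extrema over $a\in[\varepsilon,\gamma]$, put
\begin{gather*}
M=\max_a f(a),\qquad
d=\min\Bigl\{F(\varepsilon),\ \varepsilon\min_a f(a),\ 1-F(\gamma)\Bigr\},\\
\mu=\tfrac12\min_a\Bigl[f(a)^2\min\{1,e^{-a\psi(a)}\}\Bigr].
\end{gather*}
These constants are positive and depend only on $(F,\varepsilon,\gamma)$. For $\bt\in\tilde\Theta$, the points $\bt^\top z_{n1},\dots,\bt^\top z_{nk_n}$ lie in $[\varepsilon,\gamma]$ and are at least $\varepsilon$ apart. Hence every probability in \eqref{eq:cells} is at least $d$.

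With the convention $x_{n,k_n+1}=0$, define
$$
W=\sum_{n\in\mathcal I}x_{nY_n}x_{nY_n}^\top .
$$
An entry of $W$ counts the traces in which two given parents were both in the batch that activated $v$. The first lemma shows that $W$ bounds the observed curvature from below everywhere.

\begin{lemma}\label{lem:curvature}
Under Assumption \ref{as:density}, $-\nabla^2L_v(\bt)\succeq2\mu W$ for every sample and every $\bt\in\tilde\Theta$.
\end{lemma}

The second lemma bounds the score and shows that $\E W$ bounds the expected curvature from above.

\begin{lemma}\label{lem:score}
Under Assumption \ref{as:density}, the scores $g_n=\nabla\log p_{nY_n}(\bt^*)$ satisfy $\E g_n=0$ and $\|g_n\|_\infty\le M/d$. Moreover, $-\E[\nabla^2L_v(\bt^*)]\preceq (M^2/d^4)\,\E W$.
\end{lemma}

Together with Hoeffding's inequality, these lemmas give the main result. The three proofs are in Section \ref{app:proofs} of the Appendix.

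\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:density} and \ref{as:curvature}, for every $\delta\in(0,1)$ and conditionally on $X_v$,
$$
\mathbb{P}\Bigl[\|\hat\bt-\bt^*\|_2\le\frac{C_0}{\lambda_{\min}}\sqrt{\frac{m}{N_v}\log\frac{4m}{\delta}}\Bigr]\ge1-\delta,
\qquad\text{where}\quad C_0=\frac{2M^2}{d^4}\Bigl(\frac{M}{\mu d}+2\gamma\Bigr).
$$
In particular, $C_0$ depends only on $(F,\varepsilon,\gamma)$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains Theorem 4.2 of \citet{KLZ}. That theorem has the same conclusion and also assumes that $F$ has three continuous derivatives, that $\bt^*$ is interior to $\tilde\Theta$, that the expected curvature bound holds on all of $\tilde\Theta$, and that $N_v\ge c_0m\lambda_{\min}^{-1}\log(2m/\delta)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the finite sample guarantee for the GLT model from one deterministic curvature inequality and scalar concentration. The original theorem asks only that $C_0$ be a function of $(F,\varepsilon,\gamma)$, and we have not optimized it. As $\varepsilon\to0$, our expression grows faster than the one appearing in the original argument.

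The factor $M^2/d^4$ in $C_0$ comes solely from translating Assumption \ref{as:curvature} into a statement about $\E W$. One can instead insert $\E W\succeq d\,X_v^\top X_v$ into \eqref{eq:final} below. If $X_v^\top X_v/N_v$ has smallest eigenvalue $\sigma>0$, this gives Theorem \ref{thm:main} with $C_0/\lambda_{\min}$ replaced by $2(M/(\mu d)+2\gamma)/(d\sigma)$. A design of full column rank therefore suffices for every threshold distribution satisfying Assumption \ref{as:density}, whereas \citet[Proposition 4.3]{KLZ} treated exponential and Beta thresholds. The sharp dependence on $\varepsilon$ is a question we do not address.

\appendix
\section{Appendix}

\subsection{Section \ref{sec:bound} Proofs}\label{app:proofs}

Both lemmas follow by summing statements about a single trace, so we drop the index $n$ in their proofs.

\begin{proof}[Proof of Lemma \ref{lem:curvature}]
Fix $j$ and $w\in\mathbb{R}^m$. Let $p,p',p''$ be the value and the first two derivatives of $\tau\mapsto p_j(\bt+\tau w)$ at $\tau=0$, and put $Q=p'^2-pp''$. Since $-w^\top\nabla^2\log p_j(\bt)\,w=Q/p^2$ and $0<p\le1$, it suffices to show that
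$$Q\ge2\mu\,(w^\top x_j)^2.$$
Write $b=\bt^\top z_{j-1}$ and $t=w^\top z_{j-1}$. For $j\le k$, also write $a=\bt^\top z_j$ and $s=w^\top z_j$, so that $w^\top x_j=s-t$.

Suppose first that $2\le j\le k$. Here $p=\int_b^af$ and $f(a)-f(b)=\int_b^a\psi f$, so the monotonicity of $\psi$ gives $p\,\psi(a)\le f(a)-f(b)\le p\,\psi(b)$. Therefore,
\begin{align*}
Q&=\bigl[f(a)s-f(b)t\bigr]^2-p\,\psi(a)f(a)s^2+p\,\psi(b)f(b)t^2\\
&\ge\bigl[f(a)s-f(b)t\bigr]^2-\bigl[f(a)-f(b)\bigr]\bigl[f(a)s^2-f(b)t^2\bigr]\\
&=f(a)f(b)(s-t)^2\ \ge\ 2\mu(s-t)^2 .
\end{align*}

For the two remaining outcomes we use the tangent bound $f(u)\le f(c)e^{\psi(c)(u-c)}$, which holds for $u,c\in(0,h)$ because $\log f$ is concave.

If $j=1$, then $t=0$ and $Q=f(a)\bigl[f(a)-\psi(a)F(a)\bigr]s^2$. When $\psi(a)\le0$, the bracket is at least $f(a)$. When $\psi(a)>0$, integrating the tangent bound at $c=a$ over $(0,a)$ shows that the bracket is at least $f(a)e^{-a\psi(a)}$. In both cases, $Q\ge2\mu s^2$.

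If $j=k+1$, then $x_j=0$ and $Q=f(b)\bigl[f(b)+\psi(b)(1-F(b))\bigr]t^2$. This is nonnegative when $\psi(b)\ge0$. When $\psi(b)<0$, integrating the tangent bound at $c=b$ over $(b,h)$ gives $1-F(b)\le f(b)/|\psi(b)|$, so again $Q\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Differentiating $\sum_jp_j(\bt)=1$ once and twice gives the usual identities $\E g=0$ and $-\E[\nabla^2\log p_Y(\bt^*)]=\E[gg^\top]$. By \eqref{eq:cells}, $\nabla p_j(\bt^*)=\alpha z_j-\beta z_{j-1}$ for some $\alpha,\beta\in[0,M]$, with the second term absent for $j=1$ and the first absent for $j=k+1$. This is a linear combination of $x_1,\dots,x_k$ with coefficients in $[-M,M]$. Using $p_j(\bt^*)\ge d$ twice, we obtain for every $w\in\mathbb{R}^m$
$$
|w^\top g|\le\frac Md\sum_{j=1}^k|w^\top x_j|\le\frac{M}{d^2}\,\E|w^\top x_Y| .
$$
The $x_j$ have disjoint supports, so the first inequality applied to coordinate vectors gives $\|g\|_\infty\le M/d$. Squaring the outer inequality and applying Jensen's inequality gives $\E(w^\top g)^2\le(M^2/d^4)\,\E(w^\top x_Y)^2$. Summing over the traces proves the last claim.
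\end{proof}

The only result we quote is the inequality of \citet[Theorem 2]{Hoeffding}: if $S$ is a sum of at most $N$ independent mean-zero variables with values in $[-1,1]$, then $\mathbb{P}(|S|>r)\le2e^{-r^2/(2N)}$ for all $r>0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:model} and Lemma \ref{lem:score}, each of the $m$ entries of $(d/M)\nabla L_v(\bt^*)$ is such a sum with $N=N_v$. So is each of the $m^2$ entries of $W-\E W$. Set $r=2\sqrt{N_v\log(4m/\delta)}$. By the union bound, all these entries are at most $r$ in absolute value, except on an event of probability at most $2(m+m^2)\delta^2/(4m)^2\le\delta$. We work outside that event.

Let $\Delta=\hat\bt-\bt^*$. The optimality of $\hat\bt$, Taylor's formula on the convex set $\tilde\Theta$, and Lemma \ref{lem:curvature} give
$$
0\le L_v(\hat\bt)-L_v(\bt^*)\le\Delta^\top\nabla L_v(\bt^*)-\mu\,\Delta^\top W\Delta .
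$$
Since $\|\Delta\|_1\le2\gamma$ and $\|\Delta\|_1\le\sqrt m\,\|\Delta\|_2$, it follows that
\begin{equation}\label{eq:final}
\begin{aligned}
\Delta^\top(\E W)\Delta&\le\frac1\mu\,\Delta^\top\nabla L_v(\bt^*)+\Delta^\top(\E W-W)\Delta\\
&\le\frac{Mr}{\mu d}\,\|\Delta\|_1+r\|\Delta\|_1^2
\ \le\ \Bigl(\frac{M}{\mu d}+2\gamma\Bigr)r\sqrt m\,\|\Delta\|_2 .
\end{aligned}
\end{equation}
By Lemma \ref{lem:score} and Assumption \ref{as:curvature}, the left-hand side is at least $(d^4/M^2)\lambda_{\min}N_v\|\Delta\|_2^2$. If $\Delta\neq0$, dividing by $\|\Delta\|_2$ and substituting the value of $r$ gives the stated bound, which is trivial if $\Delta=0$.
\end{proof}

\end{document}
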